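# How Much Data Does Risk Analysis Need? Minimax Input Uncertainty for Monotone Systems with Gaussian Copula Factor Inputs

Claude

*Autonomous unpublished manuscript*

An input model is usually fitted once and then used to assess many systems and decisions. We study how many observations $m$ are needed to estimate the output distributions of *all monotone systems simultaneously*, when $d$ inputs follow a Gaussian copula with at most $k$ factors and unknown continuous marginals. We give an explicit functional of the correlation matrix that determines the minimax error, up to a factor $k^{3/2}$ and powers of $\log(md)$, at every such matrix whose idiosyncratic variances are bounded away from zero. The upper bound is attained by two envelope input models with a finite-sample coverage guarantee. For the class in which one factor has all loadings at least $\sqrt\rho$, with $\rho\in(0,1)$ fixed, the critical sample size is $(d^{1-\rho}+k)\,d^{o(1)}$. If also $k\log^5m=o(m)$, we obtain the exact limit of the minimax error across the transition. Thus a few factors, one of them pervasive, allow polynomially fewer observations than inputs, which is impossible for independent inputs and for unstructured Gaussian copulas.

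CCS Concepts: • **Computing methodologies** → *Modeling and simulation*; • **Mathematics of computing** → *Nonparametric statistics*

Additional Key Words and Phrases: input uncertainty, Gaussian copula, factor model, stochastic order, minimax risk

## 1 INTRODUCTION

Many large stochastic systems respond monotonically to their inputs. The loss of a long-only portfolio increases with the losses of its assets, and the duration of a project increases with the durations of its tasks. Such a system may have far more inputs than there are joint observations of them. Moreover, the decision maker typically uses one fitted input model to search through a large family of designs. The model then has to be accurate for the whole family, including the design selected after seeing the data.

Xie, Li and Zhang [15] proposed a Gaussian copula with nonparametric marginals and a factor structure for this setting, building on the unstructured copula model of Biller and Corlu [2]. They proved consistency of their output quantile estimates for a fixed number of inputs, assuming that the quantiles are continuous in the input distribution. Their main motivation was that the factor structure saves data in large systems, and they supported this by experiments. This leaves open how much data is needed and which features of the dependence determine the answer.

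Most work on input uncertainty treats a given simulation model as the amount of data grows; see the review [1]. Chen, Lam and Liu [5] obtain an asymptotic confidence band for the entire output distribution of one such model. In statistics, information bounds for Gaussian copulas are known in fixed dimension [10], and high-dimensional correlation and factor structures have been estimated in matrix norms [7, 12, 14]. These results do not control the combined effect of $d$ estimated marginals on a nonlinear output.

The closest earlier work concerns independent inputs. Guo, Huang and Zhang [9] analyze empirical marginals that are shifted so as to be stochastically dominated by the true ones. Guo, Huang, Tang and Zhang [8] show that $d/\epsilon^2$ observations, up to logarithms, are sufficient and in the worst case necessary for accuracy $\epsilon$ in strongly monotone problems. Our marginal envelopes follow their idea. Their analysis adds up Hellinger distances over coordinates, which uses independence and is linear in $d$. Brustle, Cai and Daskalakis [4] handle graphical models by learning the joint distribution, at a cost that is also at least linear in $d$.

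In this paper, we show that dependence can change the exponent of $d$, and we characterize how. The main contributions are the following.

- We introduce an explicit rate $r_m(C)$ for each correlation matrix $C$. For every $k$-factor Gaussian copula, two envelope input models bound all monotone systems simultaneously, with width at most $\sqrt k\,r_m(C)$ up to logarithms (Theorem 3.2). The loadings need not be identifiable, and no eigenvalue gap is required.
- If the idiosyncratic variances are bounded away from zero, no estimator has worst-case error below $r_m(C)/k$, up to logarithms, even when $C$ is known (Theorem 3.3). This holds separately at each $C$, and it applies to Bayesian procedures as well.
- When one factor has all loadings at least $\sqrt\rho$, the critical sample size is $d^{1-\rho}+k$ up to subpolynomial factors. When $k\log^5m=o(m)$, the transition has an exact Gaussian profile (Theorem 4.1).

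Section 2 states the problem. Section 3 presents the envelope procedure and the lower bound. Section 4 studies a pervasive factor, Section 5 works out examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 PROBLEM STATEMENT AND PROPOSED APPROACH

For $1\le k\le d$, let $\mathcal C_k$ be the set of $d\times d$ correlation matrices
$$C=\Lambda\Lambda^\top+\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\qquad \Lambda\in\mathbb R^{d\times k},\quad \sigma_j>0 .$$
Write $\lambda_j^\top$ for the rows of $\Lambda$. The input vector is $X=h(Z)$, where
$$X_j=h_j(Z_j),\qquad Z_j=\lambda_j^\top\eta+\sigma_jG_j ,\tag{1}$$
and $\eta\sim\mathcal N_k(0,I)$ and $G\sim\mathcal N_d(0,I)$ are independent. The functions $h_j:\mathbb R\to\mathbb R$ are strictly increasing and otherwise arbitrary, so all continuous marginals are allowed. The unstructured Gaussian copula is the case $k=d$, since $\mathcal C_d$ contains every positive definite correlation matrix. We observe $m\ge2$ independent draws from the law $P=P_{C,h}$ of $X$.

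Vectors are ordered coordinatewise. A *monotone system* is an output $Y=g(X)$ with $g$ Borel and nondecreasing. Inputs in which a system is decreasing are first replaced by their negatives. We allow the values $\pm\infty$ for inputs and outputs. This loses nothing, because $g$ can be extended by clipping its arguments to $[-n',n]$ and letting $n'\to\infty$ and then $n\to\infty$.

A Borel set is *increasing* if its indicator is nondecreasing. We measure the error of an input model $Q$ by
$$\Delta(Q,P)=\sup_{A\text{ increasing}}|Q(A)-P(A)|.$$
This is the largest Kolmogorov distance between output distributions over all monotone systems. If $\Delta(Q,P)\le\epsilon$, every $p$-quantile computed under $Q$ lies between the true quantiles at levels $p\pm\epsilon$, even if the system was chosen using the data. For a set $\mathcal C$ of correlation matrices, the minimax error is
$$R_m(\mathcal C)=\inf_{\hat P}\ \sup_{C\in\mathcal C,\ h}\ \mathrm E\,\Delta(\hat P,P_{C,h}),$$
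where $\hat P$ ranges over all data-dependent set functions with measurable loss. Uniformity is the source of the difficulty. For one fixed $g$, replaying the observations already gives error $O(m^{-1/2})$.

Let $\Phi$ be the standard normal distribution function, and put $\psi(z)=\Phi(-|z|)$. Near the latent level $z$, the data locate a marginal to within roughly $(m\psi(z))^{-1/2}$ on the latent scale. To aggregate these $d$ errors, define for $b\in[0,\infty)^d$
$$\|b\|_C=\max\{\theta^\top b:\ \theta\ge0,\ \theta^\top C\theta\le1\}.$$
This is the best Sharpe ratio of a long-only portfolio with mean returns $b$ and covariance $C$. Set
$$b(z)=\big(\psi(z_j)^{-1/2}\big)_{j=1}^d,\qquad \mathcal D_C(z)=\|b(z)\|_C^2,$$
and, with $Z\sim\mathcal N_d(0,C)$,
$$r_m(C)=\mathrm E\min\Big\{1,\sqrt{\mathcal D_C(Z)/m}\Big\}.\tag{2}$$
We will show that the random variable $\mathcal D_C(Z)$ acts as the effective number of inputs.

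Throughout, $K$ and $c$ are positive absolute constants whose values may change. Numbered constants keep their values.

## 3 AN ENVELOPE FRAMEWORK FOR RISK ANALYSIS

In this section, we construct two input models that bracket the true one, and we show that their distance is nearly the best possible. Fix $\alpha\in(0,1)$ and put
$$\ell=\log\frac{8md}{\alpha},\qquad \gamma=\sqrt{\frac\ell m},\qquad \varepsilon=\frac{K_1\ell}{\sqrt m},\qquad \tau=\frac{K_2\sqrt k\,\ell^{5/2}}{\sqrt m},$$
where $K_1,K_2\ge1$ are absolute constants chosen in Section 7.2.

### 3.1 Input Modeling

*3.1.1 Envelopes for the Marginals.* Let $w(z)=\arcsin\sqrt{\Phi(z)}$ and $w_i=\arcsin\sqrt{i/(m+1)}$. Let $X_{(1)j}<\dots<X_{(m)j}$ be the ordered observations of input $j$. Define
$$h_j^+(z)=\min\{X_{(i)j}:w_i\ge w(z)+\gamma\},\qquad h_j^-(z)=\max\{X_{(i)j}:w_i\le w(z)-\gamma\},\tag{3}$$
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Both functions are nondecreasing.

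*3.1.2 Factor Model for the Dependence.* We fit the correlation matrix by matching the standard deviations of linear combinations of the latent variables. For factor models, such a fit yields a coupling that is accurate in every coordinate, with no dependence on $d$.

**Theorem 3.1.** *Let $C,C'\in\mathcal C_k$ and $\epsilon>0$ satisfy*
$$\big|\sqrt{u^\top Cu}-\sqrt{u^\top C'u}\big|\le\epsilon\|u\|_1\quad\text{for all }u\in\mathbb R^d.$$
*Then there are jointly Gaussian vectors $Z\sim\mathcal N_d(0,C)$ and $Z'\sim\mathcal N_d(0,C')$ with*
$$\max_j\mathrm E(Z_j-Z_j')^2\le Kk\epsilon^2\log^2(2+1/\epsilon).$$

### 3.2 Procedure to Construct Simultaneous Bounds

> **ALGORITHM 1: Envelope Input Models**
>
> **Input:** the data, an upper bound $k$ on the number of factors, and $\alpha$.
>
> 1. Compute $h^+$ and $h^-$ from (3).
> 2. Form the $m\times d$ matrix $\hat{\mathcal Z}$ with entries $\Phi^{-1}(\mathrm{rank}_{ij}/(m+1))$, where ranks are taken within columns.
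> 3. Choose $\hat C\in\mathcal C_k$ such that $\big|\sqrt{u^\top\hat Cu}-\|\hat{\mathcal Z}u\|_2/\sqrt m\big|\le2\varepsilon\|u\|_1$ for all $u$, for example the first such matrix in a fixed dense sequence. If there is none, set $\hat C=I$.
> 4. With $Z'\sim\mathcal N_d(0,\hat C)$, let $P^\pm$ be the law of $\big(h_j^\pm(Z_j'\pm\tau)\big)_{j=1}^d$.
>
> **Output:** $P^-$, $P^+$, and the point estimate $\hat P=(P^-+P^+)/2$.

**Theorem 3.2.** *Let $C\in\mathcal C_k$ and let $h$ be arbitrary. With probability at least $1-\alpha$, for all increasing sets $A$,*
$$P^-(A)-\frac1m\le P(A)\le P^+(A)+\frac1m\tag{4}$$
*and*
$$P^+(A)-P^-(A)\le K\sqrt k\,\ell^4\,r_m(C).\tag{5}$$
*For $\alpha=1/m$, we have $\mathrm E\,\Delta(\hat P,P)\le K\sqrt k\log^4(md)\,r_m(C)$.*

Write $q_p(g,Q)$ for the $p$-quantile of $g$ under $Q$. By (4),
$$q_{p-1/m}(g,P^-)\le q_p(g,P)\le q_{p+1/m}(g,P^+)$$
simultaneously for all monotone systems $g$ and all $p\in(1/m,1-1/m)$. Input uncertainty can therefore be propagated by simulating only two input models.

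A monotone system driven by $L$ independent input vectors is covered on the same event, with $1/m$ in (4) and the right side of (5) multiplied by $L$. To see this, replace the law of one input vector at a time, and note that sections of increasing sets are increasing.

### 3.3 A Lower Bound at Each Correlation Matrix

The converse needs one condition.

(A1) There is a constant $\sigma>0$ such that $\sigma_j\ge\sigma$ for all $j$.

**Theorem 3.3.** *Suppose that $C\in\mathcal C_k$ satisfies (A1). Then*
$$R_m(\{C\})\ \ge\ \frac{c_\sigma\,r_m(C)}{k\log^5(md)},$$
*where $c_\sigma>0$ depends only on $\sigma$.*

Suppose that (A1) holds and $k$ is at most polylogarithmic in $md$. Then Theorems 3.2 and 3.3 determine the minimax error up to logarithms, for every loading matrix and every sample size. Algorithm 1, which does not know $C$, performs as well as the best estimator that does, up to the same factors.

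The lower bound has to identify a monotone system that is sensitive to errors in the marginals. The portfolio that attains $\mathcal D_C(Z)$ depends on $Z$, so it does not itself define such a system. In the proof, we convert it into a convex increasing function for each value of the factors, and then take the minimum of these functions.

## 4 FACTOR STRUCTURE AND THE AMOUNT OF DATA

We now consider inputs that share a pervasive factor, such as a market index or the weather. Fix $\rho\in(0,1)$, and let $\mathcal C_k(\rho)$ be the set of matrices in $\mathcal C_k$ that have a representation satisfying the following condition.

(B1) Every entry of the first column of $\Lambda$ is at least $\sqrt\rho$.

The other $k-1$ factors are unrestricted.

**Theorem 4.1.** *Let $d\to\infty$, with $m\ge2$ and $1\le k\le d$ depending on $d$.*

*(i) Suppose that $\sqrt{2\log m}-\sqrt{2(1-\rho)\log d}\to s\in[-\infty,\infty]$. Then $\liminf R_m(\mathcal C_k(\rho))\ge\frac12\Phi(-s/\sqrt\rho)$. If in addition $k\log^5m=o(m)$, then*
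$$R_m(\mathcal C_k(\rho))\ \longrightarrow\ \frac12\,\Phi\Big(-\frac{s}{\sqrt\rho}\Big).$$

*(ii) If $m\to\infty$ and $2m\le\min\{k-1,d/4\}$, then $\liminf R_m(\mathcal C_k(\rho))>0$. This holds even if the marginals are known.*

*In particular, let $m=d^{a+o(1)}$ with $a>0$ and $k=d^{\kappa+o(1)}$. The minimax error tends to zero if $a>\max\{1-\rho,\kappa\}$, and stays bounded away from zero if $a<\max\{1-\rho,\kappa\}$.*

The exponent has a simple explanation. The data reveal each marginal only up to the latent level $\sqrt{2\log m}$. In the equicorrelated model, the largest latent coordinate of a new input vector is about $\sqrt\rho\,\eta+\sqrt{2(1-\rho)\log d}$. If it exceeds that level, some input lies in a range that has never been observed. Otherwise, a small change in the common factor dominates all $d$ marginal errors together, and this change is barely visible in the input distribution.

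Part (ii) shows that the saving requires a small number of factors. With $k=d$, order $d$ observations are necessary even when the pervasive factor is present. This establishes, in a minimax sense, the statistical advantage of the factor copula over the unstructured copula that motivated [15].

## 5 EXAMPLES

Let the inputs be the losses of $d$ assets. The errors below refer to the worst monotone function of these losses, which need not be a linear portfolio.

For independent assets, $\mathcal D_I(Z)=\sum_j1/\psi(Z_j)\ge2d$. Next take one factor, with loading $\sqrt\rho$ on half of the assets and $-\sqrt\rho$ on the other half. Equal weights cancel the factor, so $\mathcal D_C(Z)\ge2d/(1-\rho)$. In both cases, Theorem 3.3 gives an error at least of order $\log^{-5}d$ whenever $m\le d$.

Now let all loadings equal $\sqrt\rho$, and call the resulting matrix $C_\rho$. It has the same eigenvalues as the matrix with mixed signs, but its learning curve is very different.

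**Corollary 5.1.** *If $d\to\infty$ and $m=d^{a+o(1)}$ with $a>0$, then $R_m(\{C_\rho\})=d^{-e(a)+o(1)}$, where*
$$e(a)=\begin{cases}0,& a\le1-\rho,\\[2pt] \dfrac{(\sqrt a-\sqrt{1-\rho})^2}{\rho},& 1-\rho\le a\le\dfrac{4(1-\rho)}{(2-\rho)^2},\\[8pt] \dfrac a2-\dfrac{1-\rho}{2-\rho},& a\ge\dfrac{4(1-\rho)}{(2-\rho)^2}.\end{cases}$$

For $\rho=1/2$, learning begins at $m\approx d^{1/2}$. The usual square-root decay starts at $m\approx d^{8/9}$, after which the error is $(d^{2/3}/m)^{1/2}$ up to subpolynomial factors.

## 6 CONCLUSION

For Gaussian copulas with few factors and idiosyncratic variances bounded away from zero, the effective dimension $\mathcal D_C$ determines, up to logarithms, how much data is needed to assess all monotone systems. Under a pervasive factor, the critical sample size is $d^{1-\rho}+k$ up to subpolynomial factors.

Several questions remain. Our general upper and lower bounds differ by $k^{3/2}$ and logarithmic factors, and we have not optimized the constants for practical sample sizes. Step 3 of Algorithm 1 is a nonconvex feasibility problem, for which we claim no running-time bound. We have also not shown that the posterior distribution of [15] attains these rates.

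## 7 APPENDIX

We use four elementary facts.

**(F1)** We have $\psi(z)\le e^{-z^2/2}$ and $\sqrt{2/\pi}\le\Phi'(z)/\psi(z)\le1+|z|$. Hence $w'(z)\ge\sqrt{\psi(z)}/3$. Also $c\le\psi(z')/\psi(z)\le K$ whenever $|z|\le2\sqrt\ell$ and $|z'-z|\le4/\sqrt\ell$.

**(F2)** The total variation distance between $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu+v,\Sigma)$ is at most $\frac12(v^\top\Sigma^{-1}v)^{1/2}$.

**(F3)** The functional $\|\cdot\|_C$ is monotone, positively homogeneous and subadditive, and $\|b\|_C\ge\max_jb_j$. For each $b\ge0$ there is $v\ge b$ with $v^\top C^{-1}v\le\|b\|_C^2$. Indeed, let $\theta$ maximize $2\theta^\top b-\theta^\top C\theta$ over $\theta\ge0$, and put $v=C\theta$. The optimality conditions give $v\ge b$ and $\theta^\top C\theta=\theta^\top b\le\|b\|_C(\theta^\top C\theta)^{1/2}$.

**(F4)** Let $Q,Q'$ be random members of the model. Suppose that the data are an i.i.d. sample from $Q$ given $Q$, and also an i.i.d. sample from $Q'$ given $Q'$. By the triangle inequality, the minimax error is at least $\frac12\mathrm E\,\Delta(Q,Q')$.

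### 7.1 Proof for Theorem 3.1

Let $(\Lambda,\sigma_j)$ and $(\Lambda',\sigma_j')$ represent $C$ and $C'$. Put $n=\lceil\log_2(2+1/\epsilon)\rceil$ and $\epsilon_1=4\epsilon\sqrt{2k+1}$.

*Step 1: Most idiosyncratic variances agree.* Call $j$ exceptional if $|\sigma_j-\sigma_j'|>\epsilon_1$. Divide the indices with $\sigma_j>\sigma_j'+\epsilon_1$ into $n$ groups according to $\sigma_j\in(2^{-i-1},2^{-i}]$, $0\le i<n$.

If a group had $2k+1$ members, some unit vector $u$ supported on them would satisfy $\Lambda^\top u=\Lambda'^\top u=0$. Then
$$\sqrt{u^\top Cu}-\sqrt{u^\top C'u}=\frac{\sum_ju_j^2(\sigma_j^2-\sigma_j'^2)}{\sqrt{u^\top Cu}+\sqrt{u^\top C'u}}>\frac{\epsilon_12^{-i-1}}{2^{1-i}}\ge\epsilon\|u\|_1,$$
a contradiction. By symmetry, at most $4kn$ indices are exceptional.

Let $\sigma_j''=\sigma_j'$ for exceptional $j$, and $\sigma_j''=\sigma_j$ otherwise. Define
$$Z'=\Lambda'\eta+(\sigma_j'G_j)_j,\qquad Z''=\Lambda'\eta+(\sigma_j''G_j)_j,$$
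and let $C''$ be the covariance of $Z''$. Then $C-C''$ has rank at most $6kn$, $C''_{jj}\le2$, and $\mathrm E(Z_j'-Z_j'')^2\le\epsilon_1^2$. The triangle inequality in $L^2$ gives
$$\big|\sqrt{u^\top Cu}-\sqrt{u^\top C''u}\big|\le\epsilon\|u\|_1+\epsilon_1\|u\|_2 .\tag{6}$$

*Step 2: A coupling for given weights.* Fix weights $\mu_j>0$ with sum one. Let $D=\operatorname{diag}(\sqrt{\mu_j})$, $\Sigma=DCD$ and $\Sigma''=DC''D$. The Gaussian transport matrix [13]
$$T=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma''\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$$
is symmetric and positive definite, and $T\Sigma T=\Sigma''$. Define $Z$ by $DZ''=TDZ$, so that $Z\sim\mathcal N_d(0,C)$.

Let $e_i$ be orthonormal eigenvectors of $T$, and put $x_i=(e_i^\top\Sigma e_i)^{1/2}$ and $y_i=(e_i^\top\Sigma''e_i)^{1/2}$. The eigenvalues of $T$ are $y_i/x_i$, so
$$\sum_j\mu_j\mathrm E(Z_j-Z_j'')^2=\operatorname{tr}\{(T-I)\Sigma(T-I)\}=\sum_i(x_i-y_i)^2 .\tag{7}$$

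For an index set $\mathcal I$, put $V=\sum_{i\in\mathcal I}(x_i+y_i)^2$. The compression of $\Sigma-\Sigma''$ to the span of $\{e_i:i\in\mathcal I\}$ has rank $r\le6kn$. Let $u_1,\dots,u_r$ be orthonormal eigenvectors for its nonzero eigenvalues, and put $f_l=(u_l^\top\Sigma u_l)^{1/2}$ and $f_l''=(u_l^\top\Sigma''u_l)^{1/2}$.

We have $\|Du_l\|_1\le1$ and $\sum_l\|Du_l\|_2^2\le\operatorname{tr}D^2=1$. Thus (6) gives $\|f-f''\|_2\le B$, where $B=\epsilon\sqrt{6kn}+\epsilon_1$. Both $\|f\|_2$ and $\|f''\|_2$ are at most $\sqrt V$. Computing the trace of the compression in the two bases gives
$$\Big|\sum_{i\in\mathcal I}(x_i^2-y_i^2)\Big|=\Big|\sum_l(f_l^2-f_l''^2)\Big|\le2B\sqrt V .\tag{8}$$

Put $\nu_i=(x_i-y_i)/(x_i+y_i)\in(-1,1)$. Suppose that on $\mathcal I$ the $\nu_i$ have a common sign and $\nu<|\nu_i|\le2\nu$. Then (8) gives $\nu V\le2B\sqrt V$, and hence
$$\sum_{i\in\mathcal I}(x_i-y_i)^2\le4\nu^2V\le16B^2 .$$
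At most $2n$ such sets cover the indices with $|\nu_i|>\epsilon$. The other indices contribute at most $2\epsilon^2\operatorname{tr}(\Sigma+\Sigma'')\le6\epsilon^2$ to (7). Together with Step 1, this yields
$$\sum_j\mu_j\mathrm E(Z_j-Z_j')^2\le Kkn^2\epsilon^2 .$$

*Step 3: One coupling for all coordinates.* The joint covariance matrices with diagonal blocks $C$ and $C'$ form a compact convex set. The left side of the last display is bilinear in this matrix and in $\mu$. The bound on its minimum extends to the closed simplex by continuity. The minimax theorem gives one joint covariance for which the bound holds for all $\mu$. ∎

### 7.2 Proof for Theorem 3.2

*Step 1: A good event for the data.* Let $\mathcal Z$ be the latent $m\times d$ data matrix, with ordered column entries $Z_{(i)j}$. The Kullback–Leibler divergence between Bernoulli laws with means $\sin^2x$ and $\sin^2y$, for $x,y\in[0,\pi/2]$, is at least $-2\log\cos(x-y)\ge(x-y)^2$.

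If $w(Z_{(i)j})<w_i-\gamma$, then at least $i$ of $m$ independent uniform variables lie below $\sin^2(w_i-\gamma)$. Since $i/m\ge\sin^2w_i$, Chernoff's bound gives this event probability at most $e^{-m\gamma^2}=e^{-\ell}$. By symmetry and a union bound, with probability at least $1-\alpha/2$,
$$|w(Z_{(i)j})-w_i|\le\gamma\quad\text{and}\quad|Z_{(i)j}|\le2\sqrt\ell\qquad\text{for all }i,j.\tag{9}$$

Assume (9), and put $\hat z_i=\Phi^{-1}(i/(m+1))$, so that $w(\hat z_i)=w_i$. If $8\ell\le i\le(m+1)/2$, then $\sqrt{\psi(\hat z_i)}\ge2\gamma$. Since $\sqrt\psi=\min\{\sin w,\cos w\}$, we have $\sqrt\psi\ge\frac12\sqrt{i/(m+1)}$ between $\hat z_i$ and $Z_{(i)j}$. By (F1), $(Z_{(i)j}-\hat z_i)^2\le K\ell/i$.

The upper half of the sample is symmetric. Each of the at most $16\ell$ remaining indices contributes at most $16\ell$. So every column of $\hat{\mathcal Z}-\mathcal Z$ has Euclidean norm at most $K\ell$, and $\|(\hat{\mathcal Z}-\mathcal Z)u\|_2\le K\ell\|u\|_1$.

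We next use the matrix deviation inequality [11]. If $\Gamma$ is an $m\times d$ standard Gaussian matrix and $\mathcal T\subset\mathbb R^d$ is bounded, then with probability at least $1-2e^{-x^2}$,
$$\sup_{v\in\mathcal T}\big|\|\Gamma v\|_2-\sqrt m\|v\|_2\big|\le K\Big(\mathrm E\sup_{v\in\mathcal T}|G^\top v|+x\sup_{v\in\mathcal T}\|v\|_2\Big).$$
Take $\Gamma=\mathcal ZC^{-1/2}$, $\mathcal T=\{C^{1/2}u:\|u\|_1\le1\}$ and $x=\sqrt\ell$. The right side is at most $K\sqrt\ell$. Thus, for a suitable $K_1$, with probability at least $1-\alpha$ both (9) and
$$\big|\|\hat{\mathcal Z}u\|_2/\sqrt m-\sqrt{u^\top Cu}\big|\le\varepsilon\|u\|_1\quad\text{for all }u$$
hold. Fix data in this event. The probabilities below refer to new variables.

*Step 2: Coverage.* By (9), $h^-\le h\le h^+$. Step 3 of Algorithm 1 is feasible, and Theorem 3.1 applies to $C$ and $\hat C$ with $\epsilon=3\varepsilon$. For a suitable $K_2$, the coupling satisfies $\|Z-Z'\|_\infty\le\tau$ except with probability $2de^{-2\ell}\le1/m$. In that case
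$$h^-(Z-2\tau)\le h^-(Z'-\tau)\le h(Z)\le h^+(Z'+\tau)\le h^+(Z+2\tau).$$
This proves (4). It also shows that
$$P^+(A)\le\Pr\{h^+(Z+2\tau)\in A\}+\tfrac1m,\qquad P^-(A)\ge\Pr\{h^-(Z-2\tau)\in A\}-\tfrac1m .\tag{10}$$

*Step 3: Reduction to a latent shift.* For $0\le y\le x\le\pi/2$ we have $\sin^2x-\sin^2y\ge\sin^2(x-y)$. So the gaps between $w_0=0,w_1,\dots,w_{m+1}=\pi/2$ are at most $\arctan(m^{-1/2})\le\gamma$. Consequently
$$w(z')-w(z)\ge3\gamma\quad\Longrightarrow\quad h_j^+(z)\le h_j^-(z'),\tag{11}$$
because some $w_i$ with $1\le i\le m$ lies in $[w(z)+\gamma,\,w(z')-\gamma]$.

Let $\delta=K_3\tau\,b(Z)$ with $K_3\ge4$, and suppose that $\max_j\delta_j\le\ell^{-1/2}$. Then $\psi(Z_j)\ge1/m$, so $|Z_j|\le2\sqrt\ell$. Also $\delta_j/2\ge2\tau$. By (F1), if $K_3$ is large enough,
$$w(Z_j+\delta_j)-w(Z_j+2\tau)\ge c\sqrt{\psi(Z_j)}\,\delta_j=cK_3\tau\ge3\gamma .$$
Hence $h^+(Z+2\tau)\le h(Z+\delta)$ by (11). In the same way, $h^-(Z-2\tau)\ge h(Z-\delta)$. With the increasing set $A_0=h^{-1}(A)$, (10) gives
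$$P^+(A)-P^-(A)\le\Pr(Z+\delta\in A_0)-\Pr(Z-\delta\in A_0)+2\Pr\big(\max_j\delta_j>\ell^{-1/2}\big)+\tfrac2m .\tag{12}$$
By (F3), the last probability is at most $\mathrm E\min\{1,\sqrt\ell\,\|\delta\|_C\}$.

*Step 4: Localization.* The shift $\delta$ depends on $Z$. We remove this dependence by conditioning on a noisy copy of $Z$, a device related to stochastic localization [6]. Write
$$Z=\sqrt{1-\ell^{-2}}\,W+V/\ell,$$
with $W,V$ independent $\mathcal N_d(0,C)$. Except with probability $1/m$, both $\|W\|_\infty$ and $\|V\|_\infty$ are at most $2\sqrt\ell$. Then $\|Z-W\|_\infty\le4/\sqrt\ell$, and (F1) gives $\delta\le K\tau b(W)$.

By (F3), choose $v=v(W)\ge K\tau b(W)$ with $(v^\top C^{-1}v)^{1/2}\le K\tau\|b(W)\|_C$. Given $W$, the vector $v$ is constant and $Z$ is Gaussian with covariance $C/\ell^2$. By monotonicity and (F2),
$$\begin{aligned}\Pr(Z+\delta\in A_0)-\Pr(Z-\delta\in A_0)&\le\Pr(Z+v\in A_0)-\Pr(Z-v\in A_0)+\tfrac2m\\&\le\mathrm E\min\{1,K\ell\tau\|b(W)\|_C\}+\tfrac2m .\end{aligned}$$
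Insert this in (12). Since $\ell\tau=K_2\sqrt k\,\ell^{7/2}/\sqrt m$ and $r_m(C)\ge m^{-1/2}$, we obtain (5). Finally, (4) implies
$$\Delta(\hat P,P)\le\tfrac12\sup_A\{P^+(A)-P^-(A)\}+\tfrac1m,\tag{13}$$
which gives the bound on the expected error. ∎

### 7.3 Proof for Theorem 3.3

In this proof, constants may depend on $\sigma$. Let $\ell=\log(8m^2d)$ and $R=R_m(\{C\})$.

Shifting the first coordinate of $\mathcal N_d(0,C)$ by $\sigma/\sqrt m$ changes the probability of a half-space by at least $c/\sqrt m$. The divergence between the two samples is at most $1/2$. Le Cam's two-point bound therefore gives $R\ge c/\sqrt m$, so terms of order $1/m$ can be absorbed into $KR$.

Fix $t\ge0$ with $p=\psi(t)\ge1/m$. Then $t\le\sqrt\ell$. Define
$$S=\{j:Z_j>t\},\qquad J(\eta)=\mathrm E\big[\|1_S\|_C\,\big|\,\eta\big].$$
The main task is to prove
$$\mathrm E\min\{1,(mp)^{-1/2}\|1_S\|_C\}\le Kk\ell^4R .\tag{14}$$

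The standard normal tail bounds give $\mathrm E[G_1-x\mid G_1>x]\ge c/(1+x_+)$ and $\mathrm E[(G_1-x)^2\mid G_1>x]\le K(1+x^2)$. Thus, for $|y|\le2\sqrt\ell$ and $Y=(y+\sigma_jG_j-t)_+$,
$$\mathrm EY\ge c\,\ell^{-1/2}\Pr(Y>0),\qquad \mathrm EY^2\le K\ell\Pr(Y>0).\tag{15}$$

*Step 1: Perturbations that the data cannot detect.* The maps $\varphi_s(z)=z+(e^s-1)(z-t)_+$ are increasing bijections, and $\varphi_s\circ\varphi_{s'}=\varphi_{s+s'}$. For $\xi\in\mathbb R^d$, let $P_\xi$ be the law of $(\varphi_{\xi_j}(Z_j))_j$, and put $N(\xi)=\Delta(P_\xi,P_0)$. Then $\Delta(P_\xi,P_{\xi'})=N(\xi-\xi')$, so $N$ is subadditive.

Let $s\ge0$. By a change of variables and Gaussian integration by parts, the divergence from $\mathcal N(y,\sigma_j^2)$ to its image under $\varphi_s$ equals
$$(s-1+e^{-s})\Pr(Y>0)+\frac{(1-e^{-s})^2}{2\sigma_j^2}\,\mathrm EY^2 .$$
For $|y|\le2\sqrt\ell$, this is at most $Ks^2\ell\Pr(Y>0)$ by (15).

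Let $H=(\eta_1,\dots,\eta_m)$ be the factors of the $m$ observations. Call $H$ good if $|\lambda_j^\top\eta_i|\le2\sqrt\ell$ for all $i,j$, and $\sum_i\Pr(Z_{ij}>t\mid\eta_i)\le2mp+\ell$ for all $j$. Chernoff and union bounds show that $H$ is good with probability at least $1/2$. Put
$$s_0=\frac{c_0}{\ell\sqrt{mp}},$$
and draw the $\xi_j$ independently and uniformly from $\{0,s_0\}$. Given $H$, the data columns are independent. If $H$ is good and $c_0\le1$ is small enough, the two possible laws of each column have divergence at most $1/2$, and hence total variation distance at most $1/2$.

Draw $\xi'$ from the posterior of $\xi$ given $H$ and the data, and put $\chi=\xi-\xi'$. By (F4), $\mathrm EN(\chi)\le2R$. Given a good $H$, the $\chi_j$ are independent and symmetric. Each is nonzero with probability at least $1/4$, because $\xi_j'$ is a randomized test of $\xi_j$ based on column $j$.

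Set coordinates of $\chi$ to zero independently, with probabilities chosen so that the result $\chi^\circ$ has i.i.d. coordinates equal to $\pm s_0$ with probability $1/8$ each. Then $2\chi^\circ=\chi+\tilde\chi$, where $\tilde\chi$ reverses the signs of the discarded coordinates and has the same conditional law as $\chi$.

Let $\omega$ be uniform on $\{-1,1\}^d$. Assigning its coordinates at random to four classes writes $2s_0\omega$ as a sum of four vectors distributed as $2\chi^\circ$. By subadditivity, $\mathrm EN(2s_0\omega)\le8\,\mathrm E[N(\chi)\mid H]$ for good $H$. Hence $\mathrm EN(2s_0\omega)\le32R$. Taking integer multiples of $2s_0$, we conclude that
$$\inf_{s\ge x}\mathrm EN(s\omega)\le32\,(1+x/s_0)\,R\qquad\text{for every }x>0.\tag{16}$$

*Step 2: A system that detects one exceedance.* Let $s\ge3\ell$ and $A=\{x:\max_jx_j>2\sqrt\ell\}$. Then $P_0(A)\le1/m$. The probability that some $Z_j$ lies in $(t,t+e^{-\ell})$ is at most $1/m$. Outside that event, any $j\in S$ with $\omega_j=1$ puts the perturbed vector in $A$. So $\mathrm EN(s\omega)\ge\frac12\Pr(S\ne\emptyset)-2/m$, and (16) gives $s_0\Pr(S\neq\emptyset)\le K\ell R$.

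By (A1), $\|1_S\|_C\le|S|/\sigma$. If $q=\Pr(S\ne\emptyset\mid\eta)\le1/2$, conditional independence gives $\mathrm E[|S|\mid\eta]\le-\log(1-q)\le2q$. In all cases, therefore, $\min\{1,J(\eta)\}\le Kq$. It follows that
$$s_0\,\mathrm E\min\{1,J(\eta)\}\le K\ell R .\tag{17}$$

*Step 3: A system that detects large values of $J$.* We claim that, with $u_0=K_5k\ell^2$ for a large $K_5$,
$$\mathrm EN(s\omega)\ge\tfrac12\Pr\{J(\eta)\ge u\}-\tfrac3m\qquad\text{for }u\ge u_0,\ s\ge u_0/u .\tag{18}$$

Let $\mathcal E=\{\eta:\|\eta\|_2\le\sqrt k+2\sqrt\ell,\ \|\Lambda\eta\|_\infty\le2\sqrt\ell\}$, which has probability at least $1-1/m$. Put $\mathcal E_u=\mathcal E\cap\{J\ge u\}$, which we may assume is nonempty. Let $\mathcal M$ be a maximal $\sigma/(2\sqrt d)$-separated subset of $\mathcal E_u$. A volume comparison gives $|\mathcal M|\le e^{Kk\ell}$.

For each index set $S$, choose a maximizer $\theta(S)$ in the definition of $\|1_S\|_C$. It satisfies $\|\Lambda^\top\theta(S)\|_2\le1$ and $\|\theta(S)\|_2\le1/\sigma$. Fix $\zeta\in\mathcal M$, and put
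$$Z^\zeta_j=\lambda_j^\top\zeta+\sigma_jG_j,\quad Y_j=(Z_j^\zeta-t)_+,\quad I_j=1\{Z_j^\zeta>t\},\quad p_j=\mathrm EI_j .$$
With $\theta=\theta(\{j:I_j=1\})$, define the numbers
$$a_j=\mathrm E[\theta_j\mid I_j=1],\qquad\beta_j=\mathrm E[\theta_j(1-I_j)] .$$
They lie in $[0,1/\sigma]$, and $a_jp_j+\beta_j=\mathrm E\theta_j$. By definition and Jensen's inequality,
$$\sum_ja_jp_j=J(\zeta)\ge u,\qquad\sum_j(a_j^2p_j+\beta_j^2)\le\sigma^{-2},\qquad\Big\|\sum_j(a_jp_j+\beta_j)\lambda_j\Big\|_2\le1 .\tag{19}$$

The function $g_j(x)=a_j(x-t)_++\beta_jx$ is convex and nondecreasing. Define
$$T_\zeta(x)=\sum_j(1-\omega_j)\big\{g_j(x_j)-\mathrm Eg_j(Z_j^\zeta)\big\},\qquad A_\omega=\Big\{x:\min_{\zeta\in\mathcal M}T_\zeta(x)\ge-M\Big\},$$
where $M=K_4k\ell^{3/2}$. The set $A_\omega$ is increasing for every $\omega$. We estimate its probability under $P_0$ and under $P_{s\omega}$, averaging over $\omega$.

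*Under $P_0$.* Condition on $\eta\in\mathcal E$ and fix $\zeta\in\mathcal M$. Then $Z_j=Z_j^\zeta+v_j$, where $v_j=\lambda_j^\top(\eta-\zeta)$ and $|v_j|\le4\sqrt\ell$. By convexity,
$$T_\zeta(Z)\ge\sum_jU_j+\sum_j(1-\omega_j)\beta_j\sigma_jG_j,$$
where
$$U_j=(1-\omega_j)\big\{a_j(Y_j-\mathrm EY_j)+(a_jI_j+\beta_j)v_j\big\}.$$
The $U_j$ are independent. By (15) and (19),
$$U_j\ge-K\sqrt\ell,\qquad\sum_j\mathrm EU_j^2\le K\ell,\qquad\sum_j\mathrm EU_j\ge-\|\eta-\zeta\|_2\ge-M/3,$$
the last inequality holding for large $K_4$. The one-sided Bernstein inequality [3, Chapter 2] gives
$$\Pr\Big\{\sum_j(U_j-\mathrm EU_j)\le-x\Big\}\le\exp\Big(-\frac{x^2}{K(\ell+\sqrt\ell\,x)}\Big).$$
Given $\omega$, the second sum in the bound on $T_\zeta(Z)$ is centered Gaussian with variance at most $4/\sigma^2$. Taking deviations $M/3$ in both sums yields
$$\Pr\{T_\zeta(Z)<-M\mid\eta\}\le2e^{-cK_4k\ell}.$$
For large $K_4$, a union bound over $\mathcal M$ gives $\mathrm EP_0(A_\omega)\ge1-2/m$.

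*Under $P_{s\omega}$.* First suppose that $\eta=\zeta\in\mathcal M$, and let $X_j=\varphi_{s\omega_j}(Z_j^\zeta)$. Only coordinates with $\omega_j=-1$ enter $T_\zeta$. For these, $(X_j-t)_+=e^{-s}Y_j$ and $X_j\le Z_j^\zeta$. Hence
$$T_\zeta(X)\le\sum_j(1-\omega_j)\big\{a_j(e^{-s}Y_j-\mathrm EY_j)+\beta_j\sigma_jG_j\big\}.$$
By (15) and (19), the right side has variance at most $K\ell$. Since $1-e^{-s}\ge u_0/(2u)$, its mean is
$$-(1-e^{-s})\sum_ja_j\mathrm EY_j\le-c\,u_0\,\ell^{-1/2}.$$
Take $K_4$ large, and then $K_5$ large enough that this mean is at most $-2M$. Chebyshev's inequality gives $\Pr(X\in A_\omega\mid\eta=\zeta)\le1/4$.

Every $\eta\in\mathcal E_u$ is within $\sigma/(2\sqrt d)$ of some $\zeta\in\mathcal M$. By (F2), the two conditional laws of $Z$ differ by at most $1/4$ in total variation. Hence $\mathrm EP_{s\omega}(A_\omega)\le1-\frac12\Pr(\mathcal E_u)$. This proves (18).

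*Step 4: Integration.* By (16) and (18), $\Pr(J\ge u)\le K\{1+u_0/(us_0)\}R$ for $u\ge u_0$. Using (17) for the range $u\le u_0$, we get
$$\mathrm E\min\{1,s_0J\}=s_0\int_0^{1/s_0}\Pr(J\ge u)\,du\le Ku_0\ell R+K\{1+u_0\log(1/s_0)\}R\le Kk\ell^3R .$$
Since $(mp)^{-1/2}=\ell s_0/c_0$, Jensen's inequality given $\eta$ yields (14).

Finally, choose $t_n\ge0$ with $\psi(t_n)=2^{-n}$ for $1\le n\le\lfloor\log_2m\rfloor$. For $z\ne0$,
$$\min\{1,(m\psi(z))^{-1/2}\}\le\sqrt2\sum_n(2^n/m)^{1/2}\,1\{|z|>t_n\}.$$
Because $\|b\|_C\ge\max_jb_j$, truncating the coordinates of $b(Z)/\sqrt m$ at one does not change (2). By (F3) and the symmetry of $Z$, $r_m(C)$ is therefore at most $2\sqrt2$ times the sum of the left sides of (14) over $t=t_n$. This gives $r_m(C)\le Kk\ell^5R$. ∎

### 7.4 Proof for Theorem 4.1

For real $s'$, write $t=\sqrt{2(1-\rho)\log d}+s'$.

*Lower bound in (i).* We may assume $s<\infty$. Fix a real $s'>s$. Then $m\psi(t)\le me^{-t^2/2}\to0$. Take $C=C_\rho$, which belongs to $\mathcal C_k(\rho)$, and let the $\xi_j$ be independent fair bits. Put $h_j(z)=z$ for $z\le t$. For $z>t$, put
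$$h_j(z)=\begin{cases}t+1-e^{t-z},&\xi_j=0,\\ z+1,&\xi_j=1.\end{cases}$$

Let $B$ be the set of columns with no latent observation above $t$, and obtain $\xi'$ by flipping the bits in $B$. Then $\xi'$ is also uniform and independent of the latent data, and it produces the same observations. So (F4) applies.

The expected number of columns outside $B$ is $o(d)$. Hence $B_1=\{j\in B:\xi_j=1\}$ has at least $d/3$ elements with probability tending to one. The increasing set $\{x:\max_{j\in B_1}x_j>t+1\}$ has probability zero under $\xi'$. When $|B_1|\ge d/3$, its probability under $\xi$ is
$$\Pr\Big\{\sqrt\rho\,\eta+\sqrt{1-\rho}\,\max_{j\in B_1}G_j>t\Big\}=\Phi(-s'/\sqrt\rho)+o(1),$$
since this maximum equals $\sqrt{2\log d}+o_p(1)$. Apply (F4) and let $s'\downarrow s$.

*Upper bound in (i).* If $s=-\infty$, the constant estimate $1/2$ suffices. Otherwise, use Algorithm 1 with $\alpha=1/m$. Then $\ell=O(\log m)$, so $\tau\to0$. Fix a real $s'<s$, and put $x=s'/\sqrt\rho$ and $q=\Phi(-x)$. Choose a constant $\epsilon\in(0,\sqrt\rho\,q]$ such that $t+2\epsilon\le\sqrt{2\log m}$ for large $d$.

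Let $v$ be the first column of $\Lambda$. Write $Z=v\eta_0+V$, where $\eta_0$ is standard normal and independent of $V$, and $\operatorname{Var}V_j=1-v_j^2$. Define
$$\eta_0^*=\Phi^{-1}\big((\Phi(\eta_0)+q)\bmod1\big),\qquad Z^*=v\eta_0^*+V .$$
Then $Z^*$ has the same law as $Z$. On the event $\{\eta_0<x\}$, which has probability $1-q$, we have $\eta_0^*>-x$ and $\eta_0^*-\eta_0\ge q$.

Except with probability $2d\,\psi(\sqrt{2\log d})=o(1)$, we have $|V_j|\le\sqrt{2(1-v_j^2)\log d}$ for all $j$. For large $d$, the function $y\mapsto yx+\sqrt{2(1-y^2)\log d}$ decreases on $[\sqrt\rho,1]$, and it equals $t$ at $\sqrt\rho$. Thus, with probability at least $1-q-o(1)$, uniformly over $\mathcal C_k(\rho)$,
$$Z_j\le t,\qquad Z_j^*\ge-t,\qquad Z_j^*-Z_j\ge\epsilon\qquad\text{for all }j.$$

On this event, for large $d$, the interval $[Z_j+2\tau,Z_j^*-2\tau]$ contains a subinterval of $[-t-\epsilon,t+\epsilon]$ of length $\epsilon/2$. Moreover,
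$$m\psi(t+\epsilon)\ge m\psi\big(\sqrt{2\log m}-\epsilon\big)=e^{(\epsilon-o(1))\sqrt{2\log m}},$$
which grows faster than $\ell$. By (F1), $w(Z_j^*-2\tau)-w(Z_j+2\tau)\ge3\gamma$. By (11), $h^+(Z+2\tau)\le h^-(Z^*-2\tau)$.

Now (10) gives $P^+(A)-P^-(A)\le q+o(1)$ uniformly in $A$. By (13), the expected error is at most $q/2+o(1)$. Let $s'\uparrow s$.

*Proof of (ii).* Let $n=2m$ and $\sigma^2=(1-\rho)/226$, and take standard normal marginals. For an orthogonal $n\times n$ matrix $O$, let $\Gamma_O$ be the $4n\times n$ matrix that stacks $I,-I,O,-O$. Let the first $4n$ inputs be
$$\sqrt\rho\,\eta_0\mathbf 1+15\sigma\,\Gamma_O\eta+\sigma G,\qquad\eta\sim\mathcal N_n(0,I),\quad G\sim\mathcal N_{4n}(0,I).$$
Let the remaining inputs load only on $\eta_0$, with loading $\sqrt\rho$. This model belongs to $\mathcal C_k(\rho)$.

Draw $O$ from Haar measure. Let $\Pi$ be the projection onto the orthogonal complement of the $m$ sampled values of $\eta$. It has rank $n/2$ almost surely. The matrix $O'=O(I-2\Pi)$ is Haar distributed, is independent of the latent variables, and produces the same data. So (F4) applies.

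Fix $O$ and $O'$. Writing $z$ for the first $4n$ inputs, consider the increasing set
$$A=\Big\{\inf_{v\in\mathbb R^n}\|(z-15\sigma\Gamma_Ov)_+\|_2>4\sigma\sqrt n\Big\}.$$
For a new input vector, the event $\{\|G\|_2\le4\sqrt n,\ \|\Pi\eta\|_2^2\ge n/4\}$ has probability tending to one. We work on this event.

Under $O$, the choice $v=\eta$ shows that $z\notin A$ if $\eta_0\le0$. Under $O'$, for every $v$,
$$\|(\Gamma_{O'}\eta-\Gamma_Ov)_+\|_2^2=\|\eta-v\|_2^2+\|O'\eta-Ov\|_2^2\ge\tfrac12\|(O'-O)\eta\|_2^2=2\|\Pi\eta\|_2^2\ge\tfrac n2 .$$
If $\sqrt\rho\,\eta_0\ge-\sigma$, the infimum defining $A$ is therefore at least $(15/\sqrt2-2-4)\sigma\sqrt n>4\sigma\sqrt n$. The two probabilities of $A$ differ by at least $\Phi(\sigma/\sqrt\rho)-\frac12-o(1)$, and (F4) proves (ii).

For the last assertion of the theorem, use (i) with $s=\infty$ when $a>\max\{1-\rho,\kappa\}$. Use the lower bound in (i) with $s=-\infty$ when $a<1-\rho$, and (ii) when $a<\kappa$. ∎

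### 7.5 Proof for Corollary 5.1

By Theorems 3.2 and 3.3 with $k=1$, it suffices to evaluate $r_m(C_\rho)$. Since $\theta^\top C_\rho\theta\ge\rho(\sum_j\theta_j)^2$,
$$\max_jb_j\le\|b\|_{C_\rho}\le\rho^{-1/2}\max_jb_j .$$
Put $T=\sqrt{2\log d}$ and $M=\max_j|Z_j|/T$. We have $\psi(yT)=d^{-y^2+o(1)}$ uniformly for bounded $y$, and the integrand in (2) equals one for large $M$. Splitting the range of $M$ into short intervals gives
$$r_m(C_\rho)=d^{o(1)}\sup_{y\ge0}d^{-(a-y^2)_+/2}\Pr(M\ge y).\tag{20}$$

Let $y_0=\sqrt{1-\rho}$. For $y\in[y_0,1/y_0]$, put $x=(y-y_0)/\sqrt\rho$. Since $\max_jG_j/T\to1$ in probability, $\Pr(M\ge y)\ge d^{-x^2-o(1)}$. Conversely,
$$\Pr(M\ge y)\le2\Pr(\eta>xT)+2d\Pr\big(\sqrt\rho\,\eta+y_0G_1\ge yT,\ \eta\le xT\big)\le4d^{-x^2}.$$
Here the last event is a convex set in the $(\eta,G_1)$ plane. Because $y\le1/y_0$, its closest point to the origin is $(xT,T)$, so its probability is at most $d^{-1-x^2}$.

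Values $y<y_0$ do not improve the exponent in (20). For $y\ge1/y_0$, we have $\Pr(M\ge y)\le2d^{1-y^2}$. This exponent agrees with the previous one at $y=1/y_0$, and $y^2-1+(a-y^2)_+/2$ is increasing. Hence
$$e(a)=\min_{y_0\le y\le1/y_0}\Big\{\frac{(y-y_0)^2}{\rho}+\frac{(a-y^2)_+}{2}\Big\}.$$
The minimum is attained at $y=\max\{y_0,\min\{\sqrt a,\,2y_0/(2-\rho)\}\}$, which gives the three cases. ∎
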